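# Tempered Detectability and Bounded-Gain Observer Design for Linear Time Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies observers with bounded gain for linear time varying systems whose coefficients are bounded and whose observability may deteriorate over time. Stability is understood in the tempered sense: the error decays exponentially, with an overshoot that may grow subexponentially with the initial time. For forward regular systems, a necessary and sufficient condition is derived for the existence of a bounded stabilizing gain acting on the non-stable tangent subspace. Under the same condition, the non-negative Lyapunov exponents can be replaced by arbitrary numbers while forward regularity is retained. Without regularity, the optimal tempered decay rate is determined for persistent output matrices, which include all constant non-zero ones. The gains are measurable and use the system matrices in advance over a sublinear horizon. It is proved that some advance knowledge is unavoidable.

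**Key words.** linear time varying system, Lyapunov exponents, detectability, bounded observer gain, non-uniform stability

## 1. Introduction

In many estimation problems only a few modes of the system are non-stable, and it is natural to let the observer act on these modes alone. Frank and Zhuk [2] construct such an observer for forward regular systems from the continuous QR-decomposition. The main theorem of Tranninger, Zhuk, Steinberger, Fridman and Horn [1, Theorem 4.4] characterizes the exponential stability of this particular observer by directional detectability. It also gives a sufficient condition for bounded input bounded state (BIBS) stability. As noted in [1], directional detectability fails already for the double integrator, so the theorem does not decide whether a suitable bounded gain exists.

Later work proceeds in two directions. The first keeps the gain bounded and relies on uniform hypotheses. In [3] and [5, Theorem 4.3], a reduced Riccati equation is solved under uniform complete observability of the non-stable part. In [4], uniform detectability is characterized for systems with an exponential dichotomy. The second direction gives up uniformity but does not require a bounded gain, see [7] for the dual problem and [8, 9] for non-uniform complete observability.

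Similarly, the standard hypothesis for assigning Lyapunov exponents by bounded feedback is uniform complete controllability [10]. A discrete time example in [12] shows that it is not necessary, and merely completely controllable systems are discussed in [11].

This work obtains bounded gains without uniformity. The observability Gramian may tend to zero at any subexponential rate. What is needed instead is that the norm of the output matrix is positive on average, which is called persistence. The results are as follows.

- In the forward regular setting of [1], a bounded gain on the non-stable subspace achieves tempered stability if and only if the reduced output matrix is persistent and the reduced Gramian, taken over sublinear windows, degenerates at most subexponentially. The non-negative exponents can then be assigned freely. If the full output matrix is persistent and the gain may act on all states, the Gramian condition alone is necessary and sufficient (Theorem 4.5).
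- For any bounded system with persistent output matrix, the infimum of the tempered exponents attainable by bounded gains equals the best exponent in an open loop inequality (Theorem 4.3).
- For bounded stationary ergodic coefficients, the infimum of the largest Lyapunov exponent over bounded gains is almost surely that of the solutions with zero output (Corollary 4.6).

Tempered stability holds for every forward regular system with negative exponents. Except in the ergodic case, the necessity statements refer to this notion and not to negativity of the exponents alone.

The open loop inequality is a non-uniform version of the detectability condition of Anderson and Moore [6]. For time invariant systems, Trélat, Wang and Xu [13] express the best decay rate by an inequality of this type. Shaping the transition matrix on consecutive intervals is a standard technique of [10]. The new ingredient is Proposition 3.3, in which a weakly observed error is first amplified and only then contracted. It is related in spirit to Millionshchikov's rotation method [14], where a small deflection is followed by exponential growth. Here the gain itself has to create the growth.

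Section 2 collects the stability notions, and Section 3 shows how a single direction is contracted. Section 4 contains the detectability conditions and the main theorems. Examples are given in Section 5 and conclusions in Section 6.

**Notation.** The initial time is $0$. Unless stated otherwise, coefficient matrices and gains are measurable and bounded on $[0,\infty)$, and differential equations hold almost everywhere. The Euclidean and the induced norm are written $\|\cdot\|$, and $\|M^{\pm1}\|=\max(\|M\|,\|M^{-1}\|)$. The transition matrix of $\dot x=F(t)x$ is $\Phi_F(t,s)$. The closed ball with center $q$ and radius $r$ is $\mathbb B(q,r)$.

## 2. Preliminaries

### 2.1. Scales and tempered stability

**Definition 2.1 (Scale).** A scale is a non-decreasing concave function $h:[0,\infty)\to[1,\infty)$ with $h(t)/t\to0$.

Examples are $1$, $1+\log(1+t)$ and $1+\sqrt t$. Sums of scales are scales. Every locally bounded $f=o(t)$ is dominated by a scale, namely by the infimum over $\varepsilon>0$ of the affine functions $\varepsilon t+\max\{1,\sup_\tau(f(\tau)-\varepsilon\tau)\}$.

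Concavity gives $h(2t)\le2h(t)$ and $h(t)\le h(s)+h(t-s)$. Hence for every $\varepsilon>0$ there is $c_\varepsilon$ with
$$h(t)\le h(s)+\varepsilon(t-s)+c_\varepsilon,\qquad t\ge s\ge0. \tag{2.1}$$

**Definition 2.2 (Tempered stability).** The tempered exponent $\beta_h(F)$ is the infimum of all $\mu$ for which there is $K\ge0$ with
$$\|\Phi_F(t,s)\|\le e^{\mu(t-s)+Kh(s)},\qquad t\ge s\ge0. \tag{2.2}$$
The system $\dot x=Fx$ is tempered stable if $\beta_h(F)<0$ for some scale $h$.

This is a non-uniform exponential contraction in the sense of [19] with subexponential non-uniformity. The number $\beta_h(F)$ bounds the Lyapunov exponents from above and does not increase when $h$ is enlarged. If (2.2) holds with $\mu<0$, the solutions of $\dot x=Fx+f$ obey
$$\|x(t)\|\le e^{\mu t+Kh(0)}\|x(0)\|+|\mu|^{-1}e^{Kh(t)}\|f\|_\infty. \tag{2.3}$$
For $h\equiv1$ one obtains the upper Bohl exponent $\beta_1(F)$. By the Bohl–Perron theorem [16, Chapter III], all solutions are bounded for every bounded $f$ if and only if $\beta_1(F)<0$.

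**Lemma 2.3 (Block triangular systems).** *If $F$ is block upper triangular with diagonal blocks $F_1,F_2$, then $\beta_h(F)=\max\{\beta_h(F_1),\beta_h(F_2)\}$.*

*Proof.* The diagonal blocks of $\Phi_F$ are $\Phi_{F_1}$ and $\Phi_{F_2}$, which gives "$\ge$". The remaining block is $\int_s^t\Phi_{F_1}(t,\tau)F_{12}(\tau)\Phi_{F_2}(\tau,s)\,d\tau$. If both diagonal blocks satisfy (2.2), its norm is at most $\|F_{12}\|_\infty(t-s)e^{\mu(t-s)+2Kh(t)}$. Now (2.1) gives "$\le$". ∎

### 2.2. Forward regularity

Two classical criteria are used, see [15, Chapter 3].

First, a system $\dot x=Fx$ is forward regular with exponents $\mu_1,\dots,\mu_n$ if and only if it has a fundamental matrix
$$S(t)e^{\Lambda t},\qquad \Lambda=\operatorname{diag}(\mu_1,\dots,\mu_n),\qquad \log\|S(t)^{\pm1}\|=o(t). \tag{2.4}$$
For a scale $h\ge\log\|S^{\pm1}\|$ and $t\ge s$, this implies
$$e^{\mu_{\min}(t-s)-2h(t)}\|\xi\|\le\|\Phi_F(t,s)\xi\|\le e^{\mu_{\max}(t-s)+2h(t)}\|\xi\|. \tag{2.5}$$
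By (2.1), a forward regular system with negative exponents is therefore tempered stable.

Second, a triangular system is forward regular if and only if the time averages of its diagonal entries converge. The limits are then its exponents.

### 2.3. Continuous QR-decomposition and the error system

Let the system be
$$\dot x=A(t)x+D(t)w,\qquad y=C(t)x,\qquad x\in\mathbb R^n,$$
with a bounded unknown input $w$, and let $a\ge1$ bound $\|A(t)\|$ and $\|C(t)\|$. Known inputs are omitted because they do not affect the error. The observer $\dot{\tilde x}=A\tilde x+L(y-C\tilde x)$ has the error system
$$\dot e=(A-LC)e+Dw. \tag{2.6}$$
Statements on exponents and tempered stability refer to $w=0$. Write $\Phi=\Phi_A$ and $\Psi_L=\Phi_{A-LC}$, and denote the observability Gramian by
$$W(s,t)=\int_s^t\Phi(\tau,s)^TC(\tau)^TC(\tau)\Phi(\tau,s)\,d\tau .$$

Let $[Q\;\,Q_\perp]$, with $Q\in\mathbb R^{n\times k}$, be the orthogonal factor in the QR-decomposition of a fundamental matrix of $A$. By Perron's lemma [15], it transforms $A$ into a bounded upper triangular matrix with blocks $B_1,B_{12},B_2$. Put $C_1=CQ$. For a gain $L=QL_1$, the matrix $A-LC$ is transformed into
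$$\begin{bmatrix}B_1-L_1C_1&B_{12}-L_1CQ_\perp\\0&B_2\end{bmatrix}. \tag{2.7}$$
Orthogonal transformations change neither $\beta_h$ nor (2.4). Triangularizing the diagonal blocks and using the second criterion shows the following: if both diagonal blocks of (2.7) are forward regular, then so is (2.7), and its exponents are those of the blocks. For $k=n$, conditions on $B_2$ are void.

## 3. Contraction of a Single Direction

An absolutely continuous function $z$ is called a *$p$-path* if
$$\|\dot z-Az\|\le p\|Cz\|.$$
Every $p$-path solves $\dot z=(A-L_0C)z$ for a gain with $\|L_0\|\le p$, namely
$$L_0=-(\dot z-Az)(Cz)^T/\|Cz\|^2, \tag{3.1}$$
with $L_0=0$ where $Cz=0$. It is thus sufficient to construct paths.

### 3.1. Reachable sets

For an interval $J=[s,s+\ell]$, define the seminorm
$$N_J(\xi)=\frac1\ell\int_J\|C(t)\Phi(t,s)\xi\|\,dt.$$

**Lemma 3.1 (Local reachability).** *If $\|d\|\le e^{-a\ell}N_J(\xi)/(4a)$, then a $1/(a\ell)$-path on $J$ leads from $\xi$ to $\Phi(s+\ell,s)(\xi+d)$.*

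*Proof.* Assume $N=N_J(\xi)>0$, since otherwise $d=0$. Put $y(t)=C(t)\Phi(t,s)\xi$ and $E=\{t\in J:\|y(t)\|\ge N/2\}$. Then $\int_E\|y\|\ge\ell N/2$. Define
$$z(t)=\Phi(t,s)\big(\xi+\varphi(t)d\big),\qquad \dot\varphi=\frac{\mathbf 1_E\|y\|}{\int_E\|y\|},\qquad \varphi(s)=0.$$
The function $\varphi$ increases from $0$ to $1$, so $z$ has the required end points. Outside $E$ one has $\dot z=Az$. On $E$, the bound $\|\Phi(t,s)d\|\le N/(4a)$ gives
$$\|Cz\|\ge\|y\|-\frac N4\ge\frac{\|y\|}2,\qquad \|\dot z-Az\|\le\frac{2\|y\|}{\ell N}\cdot\frac N{4a}\le\frac{\|Cz\|}{a\ell}.\qquad∎$$

The next lemma shows that a reachable ball can be enlarged, whichever direction is being measured.

**Lemma 3.2 (Growth of balls).** *Let $\|c\|=1$ and $0<\gamma\le1/2$. The union of the balls $\mathbb B(\xi,2\gamma|c^T\xi|)$ over $\xi\in\mathbb B(q,r)$ contains a ball of radius $r\sqrt{1+\gamma^2}$.*

*Proof.* After a change of the sign of $c$, assume $c^Tq\ge0$. Let $\|\eta-q-\gamma rc\|^2\le(1+\gamma^2)r^2$. Expanding the square yields
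$$\|\eta-q\|^2\le r^2+2\gamma r\,c^T(\eta-q)\le\big(r+\gamma|c^T\eta|\big)^2 .$$
The point $\xi\in\mathbb B(q,r)$ nearest to $\eta$ therefore satisfies
$$\|\eta-\xi\|\le\gamma|c^T\eta|\le\gamma|c^T\xi|+\gamma\|\eta-\xi\|.$$
Hence $\|\eta-\xi\|\le2\gamma|c^T\xi|$. ∎

### 3.2. Construction of the gain

**Proposition 3.3 (Contraction of a weakly observed direction).** *For $\delta>0$ and $K\ge0$ there is a constant $\kappa=\kappa(n,a,\delta,K)\ge1$ with the following property. Let $H\ge1$ and $\|v\|=1$, and assume*
$$v^TW(s,s+H)v\ge e^{-2KH},\qquad\int_{s+H}^{s+2H}\|C(t)\|\,dt\ge\delta H. \tag{3.2}$$
*Then for every $\sigma\in(0,1]$ there are a gain $L$ on $[s,s+2H]$ and a matrix $M$ such that*
$$\Psi_L(s+2H,s)=M\big(I-(1-\sigma)vv^T\big),\qquad\|M^{\pm1}\|\le e^{\kappa H},\qquad\|L\|_\infty\le\kappa\Big(1+\frac{\log(1/\sigma)}H\Big). \tag{3.3}$$

The constant $\kappa$ depends neither on $H$ nor on $\sigma$. A gain built from the inverse of the Gramian would in general be exponentially large in $H$.

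*Proof.* **Step 1: a small reachable ball.** On $J=[s,s+H]$ one has $\|C\Phi(t,s)v\|\le ae^{aH}$. Thus (3.2) gives $N_J(v)\ge e^{-(2K+a)H}/(aH)$. By Lemma 3.1, the end points of $1$-paths starting at $v$ contain a ball of radius
$$\frac{e^{-2aH}N_J(v)}{4a}\ge e^{-(2K+5a)H},$$
where $4a^2H\le(2aH)^2\le e^{2aH}$ was used.

**Step 2: amplification.** Note that $\delta\le a$, and put $\gamma=\delta/(120an)$. Fix $R\ge a$ such that
$$\frac{\delta R}{4a}\log(1+\gamma^2)\ge2K+8a+1,$$
and set $p=R+1$. Divide $[s+H,s+2H]$ into $m=\lceil RH\rceil$ intervals of length $\ell=H/m$. Then $a\ell\le1$ and $1/(a\ell)\le p$.

Call such an interval $J$ good if $\int_J\|C\|\ge\delta\ell/2$. The other intervals together contribute at most $\delta H/2$ to the integral in (3.2), and a good one contributes at most $a\ell$. Hence at least $\delta RH/(2a)$ intervals are good.

Let $J$ be good. The sum of $N_J$ over the $n$ standard basis vectors is at least $e^{-1}\delta/2$, so $N_J\ge e^{-1}\delta/(2n)$ at one of them. A supporting linear functional of the seminorm at this vector yields a unit vector $c$ with
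$$N_J(\xi)\ge\frac{e^{-1}\delta}{2n}|c^T\xi|\quad\text{for all }\xi .$$
Since $8e^2<60$, Lemma 3.1 applies to every $d$ with $\|d\|\le2\gamma|c^T\xi|$.

Suppose that a ball of radius $r$ is reachable by $p$-paths at the beginning of $J$. By Lemma 3.2, a ball of radius $e^{-a\ell}r\sqrt{1+\gamma^2}$ is then reachable at its end. On an interval which is not good, the free motion preserves a ball of radius $e^{-a\ell}r$. At time $s+2H$, the reachable set thus contains a ball of radius at least
$$e^{-(2K+5a)H}\,e^{-aH}\,(1+\gamma^2)^{\delta RH/(4a)}\ge e^{(2a+1)H}.$$
In particular, there is a $p$-path $z$ with $z(s)=v$ and $\|z(s+2H)\|\ge e^{(2a+1)H}$.

**Step 3: the amplified path is well observed.** By (3.1), $z$ solves a linear differential equation, so it never vanishes. Integrating $\frac d{dt}\log\|z\|\le a+p\|Cz\|/\|z\|$ gives
$$\int_s^{s+2H}\frac{\|Cz\|}{\|z\|}\,dt\ge\frac Hp .$$
Let $E\subset[s,s+2H]$ be the set on which $\|Cz\|\ge\|z\|/(4p)$. Its complement contributes at most $H/(2p)$ to the integral, and the integrand is at most $a$. Hence $E$ has measure $|E|\ge H/(2ap)$.

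**Step 4: contraction along the path.** With $L_0$ from (3.1), define
$$L=L_0+u\,\frac{z(Cz)^T}{\|Cz\|^2},\qquad u=\frac{\log(1/\sigma)}{|E|}\mathbf 1_E,$$
where the added term is zero outside $E$. Then $\|L\|_\infty\le p+8ap^2\log(1/\sigma)/H$.

Put $Y(t)=\Psi_{L_0}(t,s)$ and $b=a(1+p)$, so that $z=Yv$ and $\|Y^{\pm1}\|\le e^{2bH}$. The matrix $Z=Y^{-1}\Psi_L(\cdot,s)$ solves
$$\dot Z=-u\,vf^TZ,\qquad Z(s)=I,\qquad f=Y^TC^TCz/\|Cz\|^2 .$$
On $E$ one has $f^Tv=1$ and $\|f\|\le4ape^{4bH}$. Substitution shows that $Z=I-vg^T$, where $\dot g=u(f-g)$ and $g(s)=0$. As $u\ge0$, it follows that $\|g\|\le4ape^{4bH}$. Moreover $1-g^Tv=\exp(-\int_s^tu)$, which equals $\sigma$ at $t=s+2H$.

At this time write $g=(1-\sigma)v+g_\perp$ with $g_\perp^Tv=0$. Then
$$Z=(I-vg_\perp^T)\big(I-(1-\sigma)vv^T\big),\qquad (I-vg_\perp^T)^{-1}=I+vg_\perp^T .$$
The matrix $M=Y(s+2H)(I-vg_\perp^T)$ satisfies $\|M^{\pm1}\|\le e^{2bH}(1+4ape^{4bH})$. Since $H\ge1$ and $p$ depends only on $n,a,\delta,K$, this proves (3.3). ∎

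## 4. Detectability Conditions and Bounded-Gain Design

The following notions involve only the open loop system.

**Definition 4.1 (Persistence and tempered observability).** The matrix $C$ is $h$-persistent if there are $\delta,K>0$ with
$$\int_s^t\|C(\tau)\|\,d\tau\ge2\delta(t-s)-Kh(s),\qquad t\ge s\ge0. \tag{4.1}$$
The pair $(A,C)$ is $h$-observable if there is $T\ge1$ with
$$W\big(t,t+Th(t)\big)\ge e^{-Th(t)}I\quad\text{for all large }t. \tag{4.2}$$
If the respective property holds for some scale, $C$ is called persistent and $(A,C)$ is called tempered observable.

Both properties are preserved when $h$ or $T$ is enlarged. By (2.1), $C$ is persistent whenever the time average of $\|C\|$ has a positive limit. No rank condition is involved. For $h\equiv1$, (4.2) is uniform complete observability.

**Definition 4.2 (Detectability exponent).** The number $\rho_h(A,C)\in[-\infty,a]$ is the infimum of all $\mu$ for which there is $K\ge0$ such that every solution of $\dot x=Ax$ satisfies
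$$\|x(t)\|\le e^{\mu(t-s)+Kh(s)}\|x(s)\|+e^{K(t-s+h(s))}\|Cx\|_{L^2(s,t)},\qquad t\ge s\ge0. \tag{4.3}$$

### 4.1. Optimal decay rate

**Theorem 4.3 (Optimal decay rate).** *Let $A$ and $C$ be bounded and let $h$ be a scale. If $C$ is $h$-persistent, or if $h\equiv1$, then*
$$\inf_{L\text{ bounded}}\beta_h(A-LC)=\rho_h(A,C).$$

*Proof.* **Lower bound.** A solution of $\dot x=Ax$ also solves $\dot x=(A-LC)x+LCx$. With $b=a(1+\|L\|_\infty)$, variation of constants gives
$$\|x(t)\|\le\|\Psi_L(t,s)\|\,\|x(s)\|+\|L\|_\infty\sqrt{t-s}\;e^{b(t-s)}\|Cx\|_{L^2(s,t)}. \tag{4.4}$$
Hence $\rho_h(A,C)\le\beta_h(A-LC)$.

For the converse, fix $\mu>\rho_h(A,C)$ and $\varepsilon>0$, and put $\nu=\mu+\varepsilon$. Assume first that $C$ is $h$-persistent.

**Windows.** Take a common $K$ in (4.1) and (4.3). Choose $T\ge2$ with $\delta T\ge2K$ and $\varepsilon T\ge2K+\log2$. For given $s$ put $H=Th(s)$, and call any interval $[t,t+H]\subset[s,2s]$ a window.

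Since $h(t)\le2h(s)$, the integral of $\|C\|$ over a window is at least $\delta H$. Also $1\le e^{Kh(t)}\le e^{\varepsilon H}/2$ and $h(t)\le H$. For unit vectors $v$, (4.3) therefore yields
$$\|\Phi(t+H,t)v\|>e^{\nu H}\quad\Longrightarrow\quad v^TW(t,t+H)v\ge e^{-2(2K+|\mu|)H}. \tag{4.5}$$
Let $\kappa=\kappa(n,a,\delta,2K+|\mu|)$. Choose an integer $m$, and then $N$, according to
$$\varepsilon m\ge1+n(\kappa+2|\nu|),\qquad N=n+n\kappa+(a+|\nu|)(m+1).$$
These constants do not depend on $s$. Let $s_0$ be such that $(m+1)Th(s)\le s$ for $s\ge s_0$.

**One block.** Start at a time $s\ge s_0$ with the auxiliary matrix $P=I$, and put $\sigma=e^{-NH}$. At the current time $t$, carry out one of the following steps.

1. If $\|\Phi(t+H,t)v\|\le e^{\nu H}$ for all unit vectors $v$ in the range of $P$, use $L=0$ on one window. Replace $P$ by $\Phi(t+H,t)P$.
2. Otherwise, pick a unit vector $v$ in the range of $P$ which violates this inequality. By (4.5), Proposition 3.3 applies. Use its gain on two windows, and replace $P$ by $M(I-vv^T)P$.

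Stop as soon as at least $m$ windows have been used, and let $m'\in\{m,m+1\}$ be their number. Throughout the block, $\|L\|\le\kappa(1+N)$.

A step of the first kind multiplies $\|P\|$ by at most $e^{\nu H}$, and a step of the second kind by at most $e^{\kappa H}$. The second kind lowers the rank of $P$, so it occurs at most $n$ times. At the end, therefore,
$$\|P\|\le e^{\nu m'H+n(\kappa+2|\nu|)H}.$$
The transition matrix over the block is the same product as $P$, with each factor $I-vv^T$ replaced by $I-vv^T+\sigma vv^T$. Exchanging these factors one at a time gives
$$\|\Psi_L(s+m'H,s)-P\|\le n\sigma e^{(n\kappa+a(m+1))H}\le e^{\nu m'H}.$$
By the choice of $m$, it follows that $\|\Psi_L(s+m'H,s)\|\le e^{(\nu+\varepsilon)m'H}$.

**Concatenation.** Use $L=0$ on $[0,s_0]$ and consecutive blocks afterwards. Each block has length at least $1$, so this defines a bounded gain on $[0,\infty)$. Any interval $[s,t]$ consists of complete blocks and a remainder of total length at most $s_0+2(m+1)Th(t)$. Hence, for some $K'$,
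$$\|\Psi_L(t,s)\|\le e^{(\nu+\varepsilon)(t-s)+K'h(t)}.$$
By (2.1), $\beta_h(A-LC)\le\mu+2\varepsilon$.

**The case $h\equiv1$.** Here the classical least squares gain suffices. Choose $T$ with $2e^K\le e^{\varepsilon T}$. For $q>0$ and $s=0,T,2T,\dots$, put on $[s,s+T)$
$$L(t)=q\,\Phi(t,s)\big(I+qW(s,t)\big)^{-1}\Phi(t,s)^TC(t)^T .$$
This gain is bounded, and differentiation shows $\Psi_L(t,s)=\Phi(t,s)(I+qW(s,t))^{-1}$. The free solution with $x(s)=(I+qW(s,s+T))^{-1}\xi$ satisfies $\|x(s)\|\le\|\xi\|$ and $\|Cx\|_{L^2(s,s+T)}\le q^{-1/2}\|\xi\|$. For sufficiently large $q$, independent of $s$, (4.3) thus gives $\|\Psi_L(s+T,s)\|\le e^{\nu T}$. Hence $\beta_1(A-LC)\le\nu$. ∎

### 4.2. Assignment of the Lyapunov exponents

**Theorem 4.4 (Assignment with a bounded gain).** *Let $C$ be $h$-persistent and let $(A,C)$ be $h$-observable. Then there is a constant $c$ with the following property. For every real diagonal $\Lambda$ there is a gain with $\|L\|_\infty\le c(1+\|\Lambda\|)$ for which $A-LC$ has a fundamental matrix $S(t)e^{\Lambda t}$ with $\log\|S(t)^{\pm1}\|=O(h(t))$. In particular, the error system is forward regular and its exponents are the diagonal entries of $\Lambda$.*

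*Proof.* Choose $T\ge2$ so large that $\delta T\ge2K$ in (4.1) and that (4.2) holds with $T/2$ in place of $T$. Put $H=Th(s)$. For all $s$ beyond some $s_0$, the interval $[s,s+4nH]$ lies in $[s,2s]$, and each of its subintervals $[t,t+H]$ satisfies
$$\int_t^{t+H}\|C\|\ge\delta H,\qquad W(t,t+H)\ge e^{-H}I.$$
The time reversed pair $(-A(-t),C(-t))$ has the same properties on the reflected intervals, with $e^{-(1+2a)H}$ in place of $e^{-H}$. Thus Proposition 3.3 applies to both pairs and to every unit vector, with $\kappa=\kappa(n,a,\delta,1+a)$.

**Step 1: contraction.** Let $X_0$ have all singular values in $[1,e^{NH}]$. On $n$ consecutive intervals of length $2H$, define
$$X_{i+1}=M\big(I-(1-\sigma)vv^T\big)X_i$$
by (3.3). Here $v$ is a left singular vector for the largest singular value of $X_i$, and $\sigma=\min(1,1/\|X_i\|)$.

The middle factor replaces the largest singular value by $\min(1,\|X_i\|)$ and keeps the others. The factor $M$ changes each singular value by a factor between $e^{-\kappa H}$ and $e^{\kappa H}$. By induction, all singular values of $X_i$ lie in $[e^{-i\kappa H},e^{(N+i\kappa)H}]$, and at least $i$ of them are at most $e^{i\kappa H}$. Hence $\|X_n^{\pm1}\|\le e^{n\kappa H}$. The gain is bounded by $\kappa(1+N+n\kappa)$.

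**Step 2: expansion followed by contraction.** Let $\|X^{\pm1}\|\le e^{NH}$. Apply Step 1 to the time reversed pair on the reflection of $[s,s+2nH]$, with $X_0=e^{(N+n\kappa)H}I$. A gain $\hat L$ for the reversed pair corresponds to the gain $L(t)=-\hat L(-t)$ for $(A,C)$, and the two transition matrices are inverse to each other. Therefore $G=\Psi_L(s+2nH,s)$ has its singular values in $[e^{NH},e^{(N+2n\kappa)H}]$.

The singular values of $GX$ then lie in $[1,e^{(2N+2n\kappa)H}]$. Applying Step 1 to $GX$ on $[s+2nH,s+4nH]$ gives
$$\big\|\big(\Psi_L(s+4nH,s)X\big)^{\pm1}\big\|\le e^{n\kappa H},\qquad\|L\|_\infty\le\kappa(1+2N+3n\kappa). \tag{4.6}$$
Note that the first bound does not depend on $N$.

**Step 3: iteration.** Let $H_j=Th(s_j)$ and $s_{j+1}=s_j+4nH_j$, and use $L=0$ before $s_0$. Define $S(t)=\Psi_L(t,s_0)e^{-\Lambda(t-s_0)}$. Then $S(t)e^{\Lambda t}$ is a fundamental matrix, and
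$$S(t)=\Psi_L(t,s_j)\,S(s_j)\,e^{-\Lambda(t-s_j)}. \tag{4.7}$$
Suppose that $\|S(s_j)^{\pm1}\|\le e^{n\kappa H_j}$, which is true for $j=0$. Choose the gain on $[s_j,s_{j+1}]$ by (4.6), with
$$X=S(s_j)e^{-4nH_j\Lambda},\qquad N=n\kappa+4n\|\Lambda\|.$$
Then $\|S(s_{j+1})^{\pm1}\|\le e^{n\kappa H_j}\le e^{n\kappa H_{j+1}}$, so the construction continues. The gain is bounded by $\kappa(1+5n\kappa+8n\|\Lambda\|)$ for all $j$. Finally, (4.7) yields $\log\|S(t)^{\pm1}\|=O(h(t))$ between the points $s_j$. ∎

### 4.3. Stability of the error system

The preceding results are now applied on the non-stable tangent subspace.

**Theorem 4.5 (Existence of a bounded stabilizing gain).** *In (a) and (b), let $A$ be forward regular with exponents $\lambda_1\ge\dots\ge\lambda_n$, of which exactly $k\ge1$ are non-negative. Let $Q$, $B_1$, $B_2$ and $C_1=CQ$ be obtained from an ordered normal Lyapunov basis.*

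**(a)** *The following statements are equivalent.*

- *(i) Some bounded gain $L=QL_1$ makes the error system tempered stable.*
- *(ii) The matrix $C_1$ is persistent and the pair $(B_1,C_1)$ is tempered observable.*
- *(iii) There is a constant $c$ such that, for all real $\mu_1,\dots,\mu_k$, some gain $L=QL_1$ with $\|L\|_\infty\le c(1+\max_i|\mu_i|)$ makes the error system forward regular with exponents $\mu_1,\dots,\mu_k,\lambda_{k+1},\dots,\lambda_n$.*

**(b)** *Let $C$ be persistent. Some bounded gain, of unrestricted range, makes the error system tempered stable if and only if $(B_1,C_1)$ is tempered observable.*

**(c)** *Let $A$ be merely bounded, and let $k$ and the fundamental matrix defining $Q$ be arbitrary. Some bounded gain $L=QL_1$ makes (2.6) BIBS stable for every bounded $D$ if and only if $\beta_1(B_2)<0$ and $\rho_1(B_1,C_1)<0$.*

*Proof.* In (a) and (b), the blocks $B_1$ and $B_2$ are forward regular with exponents $\lambda_1,\dots,\lambda_k$ and $\lambda_{k+1},\dots,\lambda_n$, respectively, see [2, Section 2].

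**Necessity of tempered observability.** Let $L$ be any bounded gain with $\beta_h(A-LC)<-\alpha<0$. Enlarge $h$ so that $\|\Psi_L(t,s)\|\le e^{-\alpha(t-s)+h(s)}$ and so that (2.5) holds for $B_1$. Put $T=\max(1,6/\alpha)$ and $t=s+Th(s)$. For all $s$ beyond some $s_0$ one has $t\le2s$. Since $\lambda_k\ge0$,
$$\|\Psi_L(t,s)\|\le e^{-5h(s)},\qquad\|\Phi_{B_1}(t,s)\xi\|\ge e^{-4h(s)}\|\xi\|. \tag{4.8}$$
Insert the solution $x(\tau)=Q(\tau)\Phi_{B_1}(\tau,s)\xi$ into (4.4). The result is
$$\|C_1\Phi_{B_1}(\cdot,s)\xi\|_{L^2(s,t)}\ge e^{-K'h(s)}\|\xi\|,$$
with $K'$ independent of $s$ and $\xi$. Thus $(B_1,C_1)$ is $h$-observable. This proves necessity in (b) and one half of (i)⇒(ii).

**Necessity of persistence.** Now let $L=QL_1$. By (2.7) and (4.8),
$$\det\Phi_{B_1-L_1C_1}(t,s)\le e^{-5kh(s)},\qquad \det\Phi_{B_1}(t,s)\ge e^{-4kh(s)}.$$
Liouville's formula gives
$$k\,h(s)\le\int_s^{s+Th(s)}\operatorname{tr}(L_1C_1)\,d\tau\le k\|L\|_\infty\int_s^{s+Th(s)}\|C_1\|\,d\tau .$$
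An arbitrary interval $[s,t]$ is covered by consecutive intervals of this form, up to a remainder of length at most $s_0+Th(t)$. Hence
$$\int_s^t\|C_1\|\,d\tau\ge\frac{t-s-s_0-Th(t)}{T\|L\|_\infty},$$
and $C_1$ is persistent by (2.1).

**(ii)⇒(iii)⇒(i).** Choose a common scale for the two properties in (ii), and apply Theorem 4.4 to $(B_1,C_1)$. Both diagonal blocks of (2.7) are then forward regular, which gives (iii). Choosing negative $\mu_i$ in (iii) gives (i).

**Sufficiency in (b).** Choose a scale $h$ for which $C$ is $h$-persistent, $(B_1,C_1)$ satisfies (4.2), and $B_2$ satisfies (2.5). Put $\lambda=\lambda_{k+1}$ if $k<n$ and $\lambda=-1$ otherwise. Let $x$ solve $\dot x=Ax$, let $t\ge s$, and set $H=Th(t)$ and $\tau=t-H$.

Assume first that $t$ is large and $\tau\ge s$. Split $x$ into two solutions $x'+x''$ with $x'(\tau)=Q(\tau)Q(\tau)^Tx(\tau)$. The Gramian of $(B_1,C_1)$ on $[\tau,t]$ is at least $e^{-H}I$, so
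$$e^{-H/2}\|x'(\tau)\|\le\|Cx\|_{L^2(s,t)}+a\sqrt H\,e^{aH}\|x''(\tau)\|.$$
Since $Q_\perp^Tx$ evolves according to $B_2$, one also has $\|x''(\tau)\|\le e^{\lambda(\tau-s)+2h(t)}\|x(s)\|$. Together with $\|x(t)\|\le e^{aH}\|x(\tau)\|$, this gives
$$\|x(t)\|\le e^{K'h(t)}\Big(e^{\lambda(t-s)}\|x(s)\|+\|Cx\|_{L^2(s,t)}\Big)$$
for a constant $K'$. In the remaining cases $t-s=O(h(t))$, and the same estimate follows from boundedness of $A$. By (2.1), $\rho_h(A,C)\le\lambda<0$, and Theorem 4.3 provides the gain.

**(c)** By the Bohl–Perron theorem, BIBS stability for every bounded $D$ is equivalent to $\beta_1(A-LC)<0$. By (2.7) and Lemma 2.3, this means $\beta_1(B_2)<0$ and $\beta_1(B_1-L_1C_1)<0$. It remains to apply Theorem 4.3 with $h\equiv1$ to $(B_1,C_1)$. ∎

The linear growth of the gain in (iii) cannot be lowered in general, because Liouville's formula gives $|\sum_{i\le k}(\mu_i-\lambda_i)|\le ka\|L\|_\infty$. By (2.3), the stabilizing gains in (a) and (b) keep the response to a bounded unknown input subexponential.

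To compare with [1, Theorem 4.4], recall that directional detectability requires positive time averages of the diagonal entries of the triangular factor of $C^TCQ$. The proof in [1] treats these averages as limits. With this reading, the gain of [1] produces a triangular error system whose diagonal averages converge to negative numbers. Hence directional detectability implies (i), and therefore also (iii). Uniform complete observability of $(B_1,C_1)$ implies (ii) as well. Example 5.1 shows that (ii) can hold when both of these conditions fail.

The reading as limits is needed, since a positive upper limit does not suffice. For $A=1$, with $C=1$ on the intervals $[j!,2\cdot j!]$ and $C=0$ elsewhere, every bounded gain leaves an exponent of at least $1$.

Part (c) is close to the uniform theory in [4, 5, 6] and is included to complete the comparison. It replaces the rank and strong regularity assumptions of [1] by an exact condition. Full rank of $C^TCQ$ without a uniform lower bound is in fact not sufficient. For $A=D=1$, with $C=1/j$ on $[j^3,j^3+j]$ and $C=1$ elsewhere, any bounded gain leaves $A-LC\ge1/2$ on arbitrarily long intervals. Both scalar examples remain valid if $C$ is smoothed.

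### 4.4. Stationary coefficients

Forward regularity is commonly justified by Oseledec's theorem. In that setting, no distinction between tempered and exponential stability is needed. Kalman filtering with stationary random coefficients is studied in [18].

**Corollary 4.6 (Ergodic coefficients).** *Let $(\theta_t)$ be an ergodic measure preserving flow on a probability space. Let $A(t)=\mathbf A(\theta_t\omega)$ and $C(t)=\mathbf C(\theta_t\omega)$ with bounded measurable $\mathbf A,\mathbf C$. Denote by $\lambda_U$ the largest exponent of a non-zero solution with zero output, with $\lambda_U=-\infty$ if there is none. Then, for almost every $\omega$, the infimum over bounded gains of the largest Lyapunov exponent of $A-LC$ equals $\lambda_U$.*

*Proof.* Solutions with zero output solve the error system for every gain, which gives the lower bound. The case $\mathbf C=0$ almost surely is trivial and is excluded below.

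Let $U(\omega)$ be the space of initial states with zero output. Since $\Phi(t,0)U(\omega)\subset U(\theta_t\omega)$, its dimension does not decrease along orbits. It therefore equals a constant $d$ almost surely. Moreover, $U(\omega)=\ker W(0,T)$ for large $T$, depending on $\omega$. Hence there are $T,\alpha>0$ and a set $G$ of positive probability on which $\dim U=d$ and
$$\xi^TW(0,T)\xi\ge\alpha^2\operatorname{dist}(\xi,U)^2\quad\text{for all }\xi.$$
Apply Birkhoff's theorem to $\|\mathbf C\|$ and $\mathbf 1_G$, and Oseledec's theorem [17] to the restriction to $U$. For almost every $\omega$ this yields a scale $h$ with three properties:

- $C$ is $h$-persistent;
- every interval $[s,s+h(s)]$ contains a time $\tau$ with $\theta_\tau\omega\in G$;
- solutions starting in $U(\omega)$ obey the upper bound in (2.5) with $\mu_{\max}=\lambda_U$.

At such a time $\tau$, the dimensions agree and so $U(\theta_\tau\omega)=\Phi(\tau,0)U(\omega)$. For $t\ge\tau+T$, splitting $x(\tau)$ orthogonally with respect to this space gives
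$$\|x(t)\|\le e^{\lambda_U(t-\tau)+2h(t)}\|x(\tau)\|+\alpha^{-1}e^{a(t-s)}\|Cx\|_{L^2(s,t)},$$
where the first term is absent if $d=0$. Here $\|x(\tau)\|\le e^{ah(s)}\|x(s)\|$. For $t<\tau+T$ one has $t-s\le h(s)+T$, and boundedness of $A$ suffices. Thus $\rho_h(A,C)\le\lambda_U$ by (2.1), and Theorem 4.3 completes the proof. ∎

### 4.5. Advance knowledge of the coefficients

The observers above are causal in the measurement $y$. Their gain at time $t$, however, uses $A$ and $C$ up to time $t+O(h(t))$. The gains of [1, 2], and gains from a Riccati equation integrated forward in time, use only past coefficients. No rule of that kind can cover Theorem 4.5.

**Proposition 4.7 (Necessity of advance knowledge).** *Consider a rule which assigns a locally bounded gain to each continuous bounded pair $(A,C)$, such that $L$ on $[0,t]$ is determined by $A$ and $C$ on $[0,t]$. Then there is a pair with $n=k=2$ satisfying (ii) for which the assigned gain is unbounded or the error system is not asymptotically stable.*

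*Proof.* Let $A=0$ and fix $e(0)\ne0$. For $j=0,1,\dots$, define recursively
$$C(t)=\begin{cases}(j+1)^{-2}\sin^2(\pi t)\,I,&t\in[2j,2j+1],\\ \sin^2(\pi t)\,P_j,&t\in[2j+1,2j+2],\end{cases}$$
where $P_j$ is the orthogonal projector onto the line perpendicular to $e(2j+1)$. This is possible because $e(2j+1)$ depends only on $C$ on $[0,2j+1]$.

The time average of $\|C\|$ tends to $1/4$, and $W(t,t+3)\ge\frac38(t+2)^{-4}I$. Hence (ii) holds. The error is constant on each interval $[2j+1,2j+2]$, because its output vanishes there. If $L$ is bounded, it follows that
$$\|e(t)\|\ge\|e(0)\|\exp\Big(-\|L\|_\infty\sum_{j\ge0}(j+1)^{-2}\Big)>0\quad\text{for all }t.\qquad∎$$

## 5. Examples

**Example 5.1 (Double integrator with fading coupling).** Let
$$A(t)=\begin{bmatrix}0&g(t)\\0&0\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},$$
where $g$ is continuous and non-increasing with $0<g\le1$. The system is forward regular with $k=2$ and $Q=I$, and $C$ is persistent.

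The determinant of $W(t,t+1)$ is the variance of $\tau\mapsto\int_t^\tau g$ on $[t,t+1]$, which is at least $g(t+1)^2/12$. The trace is at most $2$, so $W(t,t+1)\ge g(t+1)^2I/24$. Conversely, the second diagonal entry of $W(t,t+H)$ is at most $g(t)^2H^3$. Condition (ii) thus holds if and only if
$$\frac{\log g(t)}t\to0.$$
For instance, with $g(t)=e^{-\sqrt t}$, both exponents can be placed arbitrarily by a bounded gain.

Directional detectability fails here, because the second column of $C^TCQ$ is zero. If $g\to0$, the uniform designs of [3, 4, 5] do not apply either. Indeed, the solution with $x(s)=(0,1)^T$ has norm at least $1$, while its output on a window of fixed length tends to zero as $s\to\infty$. Hence $\rho_1(A,C)\ge0$, and no bounded gain achieves uniform exponential stability.

**Example 5.2 (A stable mode as amplifier).** Let
$$A=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad C(t)=\begin{bmatrix}\dfrac1{1+t}&1\end{bmatrix},\qquad Q=\begin{bmatrix}1\\0\end{bmatrix}.$$
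The reduced pair $(1,1/(1+t))$ is tempered observable, but $C_1$ is not persistent. Every bounded gain $QL_1$ leaves the exponent $1$ unchanged. Since $C$ is persistent, Theorem 4.5(b) nevertheless provides a bounded stabilizing gain, which must act on the stable mode as well. In contrast to the time invariant case, confining a bounded gain to the non-stable subspace can therefore make stabilization impossible.

## 6. Conclusion and Outlook

For forward regular systems, persistence and tempered observability of the non-stable part characterize tempered stabilization by a bounded gain on that part. The same conditions allow free assignment of its Lyapunov exponents. For bounded systems with a persistent output matrix, the optimal tempered decay rate is the detectability exponent, whether or not the system is regular.

Two questions are not settled here. One is the optimal rate for unrestricted gains when the output matrix is not persistent. The other is a characterization, outside the ergodic case, of the systems for which negative exponents can be reached without tempered stability. The constructions are existence proofs with conservative constants, and an efficient numerical realization remains to be developed.

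## References

[1] M. Tranninger, S. Zhuk, M. Steinberger, L. Fridman, and M. Horn, *Non-uniform stability, detectability, and, sliding mode observer design for time varying systems with unknown inputs*, arXiv:1809.06460, 2018.

[2] J. Frank and S. Zhuk, *A detectability criterion and data assimilation for nonlinear differential equations*, Nonlinearity, 31 (2018); arXiv:1711.05039.

[3] M. Tranninger, R. Seeber, S. Zhuk, M. Steinberger, and M. Horn, *Detectability analysis and observer design for linear time varying systems*, IEEE Control Syst. Lett., 4 (2020).

[4] M. Tranninger, R. Seeber, M. Steinberger, and M. Horn, *Uniform detectability of linear time varying systems with exponential dichotomy*, IEEE Control Syst. Lett., 4 (2020); arXiv:2004.10533.

[5] M. Tranninger, R. Seeber, M. Steinberger, M. Horn, and C. Pötzsche, *Detectability conditions and state estimation for linear time-varying and nonlinear systems*, SIAM J. Control Optim., 60 (2022); arXiv:2106.13461.

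[6] B. D. O. Anderson and J. B. Moore, *Detectability and stabilizability of time-varying discrete-time linear systems*, SIAM J. Control Optim., 19 (1981), pp. 20–32.

[7] B. D. O. Anderson, A. Ilchmann, and F. R. Wirth, *Stabilizability of linear time-varying systems*, Systems Control Lett., 62 (2013), pp. 747–755.

[8] I. Huerta and P. Monzón, *Detectability via observability in a nonuniform framework: dual relationship with controllability and stabilizability*, arXiv:2508.09918, 2025.

[9] I. Huerta and P. Monzón, *Reciprocal relationship between detectability and observability in a non-uniform setting*, arXiv:2512.13589, 2025.

[10] E. K. Makarov and S. N. Popova, *Controllability of Asymptotic Invariants of Time-Dependent Linear Systems*, Belaruskaya Navuka, Minsk, 2012 (in Russian).

[11] E. K. Makarov and S. N. Popova, *How to assign Lyapunov spectra for completely controllable systems*, International Workshop QUALITDE, Tbilisi, 2020.

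[12] A. Babiarz, I. Banshchikova, A. Czornik, E. K. Makarov, M. Niezabitowski, and S. Popova, *Necessary and sufficient conditions for assignability of the Lyapunov spectrum of discrete linear time-varying systems*, IEEE Trans. Automat. Control, 63 (2018), pp. 3825–3837.

[13] E. Trélat, G. Wang, and Y. Xu, *Characterization by observability inequalities of controllability and stabilization properties*, Pure Appl. Anal., 2 (2020); arXiv:1811.01543.

[14] V. M. Millionshchikov, *A proof of the attainability of the central exponents of linear systems*, Siberian Math. J., 10 (1969).

[15] L. Ya. Adrianova, *Introduction to Linear Systems of Differential Equations*, AMS, 1995.

[16] Ju. L. Daleckii and M. G. Krein, *Stability of Solutions of Differential Equations in Banach Space*, AMS, 1974.

[17] L. Arnold, *Random Dynamical Systems*, Springer, 1998.

[18] P. Bougerol, *Kalman filtering with random coefficients and contractions*, SIAM J. Control Optim., 31 (1993), pp. 942–959.

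[19] L. Barreira and C. Valls, *Stability of Nonautonomous Differential Equations*, Lecture Notes in Math. 1926, Springer, 2008.
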